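# The Oracle Complexity of Log-Concave Normalizing Constants: Optimal Acceleration by Random Convex Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider estimating $Z=\int e^{-V}$ to relative error $\varepsilon$, where $V:\mathbb R^d\to\mathbb R$ is smooth and strongly convex with condition number $\kappa\ge2$. When $d$ is at least polylogarithmic in $1/\varepsilon$, we prove that the first-order oracle complexity is
$$\widetilde\Theta\big(d\min\{\sqrt\kappa,d\}/\varepsilon^2\big).$$
The algorithm uses no Markov chain and no warm start. It writes the free energy as the expected value of a random convex program in $\widetilde O(d)$ variables, and estimates that expectation by multilevel Monte Carlo. The lower bound holds even if a query returns $V$ in a neighborhood of the query point. The same hard family shows that $N$ independent samples cost $\widetilde\Omega(N\min\{\sqrt\kappa,d\})$ queries, so preprocessing cannot remove the factor $\sqrt\kappa$ from accelerated samplers.

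## 1 Introduction

Let $\pi_V=e^{-V}/Z$ be a strongly log-concave density on $\mathbb R^d$ with condition number $\kappa$. Its normalizing constant $Z$ is the evidence in Bayesian inference and the partition function in statistical physics. Computing $Z$ is one of the main uses of a sampler: simulated annealing reduces it to $\widetilde O(d/\varepsilon^2)$ warm-started samples (Lovász and Vempala, 2006).

Yuan, Guo and Chen (2026) and, concurrently, Chen et al. (2026) produce one such sample with $\widetilde O(\sqrt\kappa d^{1/4})$ queries. At that price, annealing costs $\widetilde O(\sqrt\kappa d^{5/4}/\varepsilon^2)$. The known lower bound is $d^{1-o(1)}/\varepsilon^{2-o(1)}$, with no growth in $\kappa$ (Ge, Lee and Lu, 2020).

There is an obstacle on each side of this gap. A better sampler cannot reduce the dimensional overhead to logarithms, because one sample needs superpolylogarithmically many queries even at constant $\kappa$ (Zhou and Suzuki, 2026b). The known $\sqrt\kappa$ lower bounds for sampling use Gaussians, which are learned completely from $d$ gradients. They leave open whether an algorithm could pay for ill-conditioning only once.

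Our **contributions** close the gap up to logarithmic factors.

- We give a finite-dimensional, quantitative form of Parisi–Sourlas dimensional reduction, expressing $\log Z$ through a random convex program (Sec. 3).
- We estimate $Z$ with $\widetilde O(d\min\{\sqrt\kappa,d\}/\varepsilon^2)$ first-order queries (Sec. 4).
- We prove a matching lower bound for every local oracle, and a lower bound for many samples (Sec. 5).

App. A compares these results with earlier work and gives the origins of the methods.

## 2 Preliminaries

**Notations.** We write $\gamma_d=\mathcal N(0,I_d)$ and $|\cdot|$ for the Euclidean norm. The letters $c,C$ denote positive universal constants that may change between occurrences. Tildes hide powers of logarithms of the displayed parameters.

**Assumption 1.** The potential $V$ is $1$-strongly convex and $\kappa$-smooth with $\kappa\ge2$, and $V(0)=0$, $\nabla V(0)=0$.

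Other strong convexity constants reduce to this one by rescaling. If the minimizer is unknown, one preliminary minimization gives $x_0$ with $|\nabla V(x_0)|\le\varepsilon/(10\sqrt d)$. Subtracting the tangent plane at $x_0$ then changes $\log Z$ by a known constant plus at most $\varepsilon/5$.

Put $f(x)=V(x)-|x|^2/2$. Then $f$ is convex and $\kappa$-smooth, $f\ge f(0)=0$, and
$$\log Z=\tfrac d2\log(2\pi)-\mathcal F,\qquad \mathcal F=-\log\int e^{-f}\,d\gamma_d .$$

**Query conventions.** A first-order query returns $V(x)$ and $\nabla V(x)$. A *local* query returns the germ of $V$ at $x$, and hence every derivative that exists there. An *$\varepsilon$-estimator* outputs $\log Z$ to additive error $\varepsilon$ with probability at least $2/3$, for every $V$ in Assumption 1. Cost means the worst-case expected number of queries. Throughout, $0<\varepsilon\le1/2$.

**Standard tools.** For a standard Gaussian vector $\xi$ and Gaussian Sobolev functions $A,B$, we use the Poincaré inequality $\operatorname{Var}A\le\mathbb E|\nabla A|^2$ and the identity
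$$\operatorname{Cov}(B,A)=\int_0^1\mathbb E\big\langle\nabla B(\xi),\nabla A(\tau\xi+\sqrt{1-\tau^2}\,\xi')\big\rangle\,d\tau, \tag{1}$$
where $\xi'$ is an independent copy.

Suppose a $1$-strongly convex, $2\kappa$-smooth function on $\mathbb R^m$ has its minimizer in a known ball of radius $r$. Its minimum value can be found to accuracy $\varepsilon'$ with
$$O\big(\min\{\sqrt\kappa,m\}\log(2+\kappa r^2/\varepsilon')\big) \tag{2}$$
first-order evaluations, by accelerated gradient descent or the center-of-gravity method (Bubeck, 2015, Thms. 3.18 and 2.1).

## 3 Free Energy as a Random Convex Program

### 3.1 The Program

Fix an integer $L\ge\log(4\kappa)$ and set
$$S=L^{3/2},\qquad \mathbb T=\mathbb R^2/S\mathbb Z^2,\qquad g(z)=e^{-\pi|z|^2}.$$
The functions $e_k(z)=\cos(2\pi k\cdot z)+\sin(2\pi k\cdot z)$, for $k\in S^{-1}\mathbb Z^2$, are orthonormal for the average over $\mathbb T$. Let $\mathcal K$ be the set of the $(2L^2+1)^2$ frequencies with $|k|_\infty\le\sqrt L$. For $u,y\in(\mathbb R^d)^{\mathcal K}$, define
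$$\phi_u(z)=\sum_k\sqrt{g(k)}\,u_ke_k(z),\qquad 
\mathcal E(y)=\min_u\Big\{\tfrac12|u-y|^2+\operatorname{avg}_{\mathbb T}f(\phi_u)\Big\}. \tag{3}$$
From now on $y=\xi/S$ with $\xi$ standard Gaussian, so $\mathbb E|y|^2\le9dL$.

**Theorem 1 (Free-energy identity).** Under Assumption 1,
$$|\mathbb E\,\mathcal E(y)-\mathcal F|\le C\kappa^3d^2e^{-L/11}.$$

The proof, in App. B, turns on $f$ gradually. It shows that the optimal field responds to this change through a covariance, as a Gibbs measure does.

### 3.2 Why a Gaussian Kernel? A One-Dimensional Picture

Take $d=1$ and $f(x)=\lambda x^2/2$. The program separates over frequencies, and
$$\mathbb E\,\mathcal E(y)=\frac1{2S^2}\sum_{k\in\mathcal K}\frac{\lambda g(k)}{1+\lambda g(k)}
\approx\frac12\int_0^\infty\frac{\lambda e^{-r}}{1+\lambda e^{-r}}\,dr=\frac12\log(1+\lambda)=\mathcal F .$$
Curvature $\lambda$ is resolved at frequencies $|k|^2\approx(\log\lambda)/\pi$. Polylogarithmically many frequencies therefore cover all curvatures up to $\kappa$. The classical form of dimensional reduction uses the Laplacian and needs frequencies up to $|k|^2\approx\kappa$.

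## 4 The Multilevel Estimator

### 4.1 From the Ideal Program to an Implementable One

Let $\mathcal E_q(y)$ be (3) with the average taken over the regular $q\times q$ grid in $\mathbb T$. One evaluation of its objective and gradient uses $q^2$ first-order queries.

**Proposition 2 (Quadrature).** For every integer $q\ge4L^2$,
$$\mathbb E|\mathcal E_q(y)-\mathcal E(y)|\le\frac{CdL^5}{q^2},\qquad
\operatorname{Var}\big(\mathcal E_q(y)-\mathcal E(y)\big)\le\frac{CdL^2}{q^2},\qquad
\operatorname{Var}\mathcal E_q(y)\le\frac{9d}{L^2}.$$

The proof uses only the convexity of $f$, so no power of $\kappa$ appears. The variance of the error is of the same order as its mean, up to logarithms, rather than the square of that order. This is what keeps the final cost linear in $d$.

### 4.2 Accuracy and Oracle Complexity

**Algorithm 1: Multilevel free-energy estimator.** Here $C_0,C_2$ are large universal constants.

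1. Set $L=\lceil C_0\log(d\kappa/\varepsilon)\rceil$ and $q_\ell=2^{\ell+2}L^2$. Let $\ell_*\ge0$ be least with $q_{\ell_*}^2\ge C_2dL^5/\varepsilon$.
2. Define $Y_0=\mathcal E_{q_0}(y)$, and $Y_\ell=\mathcal E_{q_\ell}(y)-\mathcal E_{q_{\ell-1}}(y)$ for $\ell\ge1$.
3. For each $\ell\le\ell_*$, average $Y_\ell$ over $N_\ell=\lceil C_2dL^3/(\varepsilon q_\ell)^2\rceil$ fresh draws of $y$. Solve every program to accuracy $\varepsilon/(16L)$.
4. Return $\frac d2\log(2\pi)$ minus the sum of these averages.

**Theorem 3 (Upper bound).** For all $d\ge1$ and $\kappa\ge2$, Algorithm 1 is an $\varepsilon$-estimator with first-order cost at most
$$C\,\frac{d\min\{\sqrt\kappa,d\}}{\varepsilon^2}\log^{10}\frac{d\kappa}\varepsilon .$$

The $\sqrt\kappa$ branch needs only $\widetilde O(d)$ arithmetic operations per query, and all its programs can be solved in parallel. App. C proves both results.

## 5 Matching Lower Bounds

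**Theorem 4 (Lower bound).** If $\kappa\ge2$ and $d\ge C\log^{10}(d/\varepsilon)$, every $\varepsilon$-estimator using local queries has cost at least
$$c\,\frac{d\min\{\sqrt\kappa,d\}}{\varepsilon^2}\log^{-18}\frac d\varepsilon .$$

Some restriction on $d$ is necessary, since quadrature beats $\varepsilon^{-2}$ in fixed dimension.

**Theorem 5 (No amortization in sampling).** Suppose $\min\{\sqrt\kappa,d\}\ge C\log^{11}(2dN)$. Suppose an algorithm using local queries has output law within total variation $1/4$ of $\pi_V^{\otimes N}$, for every $V$ in Assumption 1. Then its cost is at least
$$cN\min\{\sqrt\kappa,d\}\log^{-10}(2dN).$$

Here is the idea, ignoring logarithms. Split the coordinates into $J=d/s$ blocks of size $s=\min\{\sqrt\kappa,d\}$. In each block, place a Poisson process of softened walls, about $s$ of which exclude a typical Gaussian point. Multiplying their intensity by $1+\delta$ changes $\log Z$ by about $d\delta$. A query exposes only $O(1)$ new walls per block, so detecting $\delta=\varepsilon/d$ takes $1/(J\delta^2)=ds/\varepsilon^2$ queries. The proofs are in App. D.

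## 6 Conclusion

Up to logarithms, computing a normalizing constant costs as much as $d/\varepsilon^2$ convex minimizations, and higher derivatives do not help in the worst case. We have not optimized the logarithmic exponents. We also give no improved algorithm for drawing a single sample: the estimator avoids accurate sampling altogether.

**AI use statement.** This paper was produced by an AI system and has not been independently refereed.

## Appendix A. Related Work and Detailed Comparison

**Normalizing constants.** The second row below multiplies the annealing sample count by the cited sampling cost.

| Source | Type | Queries |
|---|---|---|
| Ge, Lee and Lu (2020) | upper | $\widetilde O((d^{4/3}\kappa+d^{7/6}\kappa^{7/6})/\varepsilon^2)$ |
| Annealing with Yuan, Guo and Chen (2026) | upper | $\widetilde O(d^{5/4}\sqrt\kappa/\varepsilon^2)$ |
| Ge, Lee and Lu (2020) | lower | $d^{1-o(1)}/\varepsilon^{2-o(1)}$ |
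| Theorems 3 and 4 | both | $\widetilde\Theta(d\min\{\sqrt\kappa,d\}/\varepsilon^2)$ |

**Sampling.** OpenAI (2026) obtains subpolynomial dimension dependence at $\kappa=2$, and Guo et al. (2026) extend this to functional inequalities. Chewi et al. (2024) and Zhou and Suzuki (2026a) prove Gaussian lower bounds for one sample. Those bounds cannot exceed $d$ and fail under a Hessian oracle. Theorem 5 has neither limitation.

**Origins of the methods.** The principle behind Theorem 1 is due to Parisi and Sourlas (1979). Rigorous versions were given by Klein, Landau and Perez (1984) and by Albeverio, De Vecchi and Gubinelli (2020). We prove the version we need directly, using the decay method of Combes and Thomas (1973). Hazan and Jaakkola (2012) relate discrete partition functions to randomly perturbed optima.

Multilevel Monte Carlo (Giles, 2008) and products of hard blocks were both applied to this problem by Ge, Lee and Lu. Our walls resemble the random polytope of Nazarov (2003). Local smoothing of a maximum of affine functions follows Guzmán and Nemirovski (2015).

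## Appendix B. Proof of the Free-Energy Identity

The proof has three steps:

1. show that the response kernel decays exponentially;
2. identify the integrated response with a covariance;
3. integrate in the strength of $f$ and remove the regularizations.

### B.1 Decay of the Response Kernel

We also write $g$ for convolution with $g$ on $\mathbb R^2$. Let $H(z)$ be a continuous field of symmetric $d\times d$ matrices with $0\preceq H\preceq\kappa I$, acting by multiplication.

**Lemma 6 (Response kernel).** There is a continuous kernel $R(z,w)=R(w,z)^{\mathsf T}$ such that
$$R+gHR=R+RHg=g,\qquad \|R(z,w)\|\le4\kappa e^{-|z-w|/\sqrt L}.$$
It commutes with every translation that preserves $H$.

*Proof.* Fix a unit vector $\omega\in\mathbb R^2$. For $\lambda\in\mathbb C$, let $g_\lambda$ be convolution with $e^{\lambda\omega\cdot z}g(z)$. Its Fourier multiplier is
$$\exp\big(\lambda^2/(4\pi)-i\lambda\,\omega\cdot k-\pi|k|^2\big).$$
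Let $\lambda$ be real with $|\lambda|\le L^{-1/2}$. The real part of the multiplier is nonnegative for $|k|\le\sqrt L$. Elsewhere it is at least $-2e^{-\pi L}\ge-1/(2\kappa)$. Hence $A_\lambda=I+H^{1/2}g_\lambda H^{1/2}$ has real part at least $1/2$ on $L^2$, and $\|A_\lambda^{-1}\|\le2$.

An imaginary shift of $\lambda$ conjugates $A_\lambda$ by a unitary multiplication operator. So the bound holds on the strip $|\operatorname{Re}\lambda|\le L^{-1/2}$. Set
$$R_\lambda=g_\lambda-g_\lambda H^{1/2}A_\lambda^{-1}H^{1/2}g_\lambda,\qquad R=R_0.$$
Then $R$ is symmetric and $H^{1/2}R=A_0^{-1}H^{1/2}g$, which gives the algebraic identities. The translation property is clear from the formula.

On the strip, the convolution kernel of $g_\lambda$ has supremum at most $2$ and $L^2$ norm at most $1$. Thus $R_\lambda$ has a continuous kernel, analytic in $\lambda$, of norm at most $2+2\kappa$. For imaginary $\lambda$,
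$$R_\lambda(z,w)=e^{\lambda\omega\cdot(z-w)}R(z,w).$$
By analyticity this holds on the whole strip. Take $\lambda=L^{-1/2}$ and $\omega$ in the direction of $z-w$. ∎

Put $T=I-RH$, so that $T^*=I-HR$. By Lemma 6, $T$ inverts $I+gH$ on bounded continuous functions, and $Tg=R$. We need two further consequences.

Let $\mathcal D$ multiply a kernel by $(z-w)_i$. It obeys the product rule for compositions, and $\mathcal DH=0$. Applying it to $(I+gH)R=g$ gives $\mathcal DR=T(\mathcal Dg)T^*$. Since $\partial_ig(z)=-2\pi z_ig(z)$,
$$\big(T(\partial_ig)T^*\big)(z,w)=-2\pi(z-w)_iR(z,w). \tag{4}$$
For a second field $H'$ we have $TgT'^*=R-RH'R'$, and therefore
$$\|(TgT'^*)(z,w)\|\le C\kappa^3L\,e^{-|z-w|/(2\sqrt L)}. \tag{5}$$

### B.2 Response Equals Covariance

In this subsection, $f\ge0$ is any smooth convex function with $\nabla^2f\preceq\kappa I$, $|\nabla f|\le G$, and bounded higher derivatives. We use all frequencies $k\in S^{-1}\mathbb Z^2$.

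For a kernel $K$, write $K^\circ(z,w)=\sum_{p\in S\mathbb Z^2}K(z+p,w)$. Poisson summation gives
$$S^{-2}\sum_kg(k)e_k(z)e_k(w)=g^\circ(z,w). \tag{6}$$
Hence $\eta=\phi_{\xi/S}$ is a smooth stationary Gaussian field with covariance $g^\circ I_d$. For $t\in[0,1]$, let
$$U_t=\min_{v\in\ell^2}\Big\{\tfrac12|v|^2+t\operatorname{avg}_{\mathbb T}f(\eta+\phi_v)\Big\}.$$
By strong convexity, the optimal field $\psi=\eta+\phi_v$ is the unique continuous periodic solution of
$$\psi+t\,g*\nabla f(\psi)=\eta .$$
By uniqueness, the map $\eta\mapsto\psi$ commutes with translations, so $\psi$ is stationary.

Apply Lemma 6 with $H=t\nabla^2f(\psi)$. The implicit function theorem shows that $\psi$ is smooth in $(\eta,t)$, with bounded first and second derivatives, and
$$\partial_t\psi=-R\,\nabla f(\psi),\qquad \frac{\partial\psi}{\partial\xi_k}=S^{-1}\sqrt{g(k)}\;T(e_kI_d). \tag{7}$$
The factors $\sqrt{g(k)}$ make all series over $k$ below converge absolutely.

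Fix $t$, and let $\chi:\mathbb R^d\to\mathbb R$ be smooth and bounded with bounded derivatives. Define
$$\Gamma(z)=\operatorname{Cov}\big(f(\psi(z)),\chi(\psi(0))\big),\qquad 
\rho(z)=\mathbb E\big[\nabla f(\psi(z))^{\mathsf T}R(z,0)\nabla\chi(\psi(0))\big].$$
By (7) and the symmetry of $R$,
$$\partial_t\,\mathbb E\chi(\psi(0))=-\int_{\mathbb R^2}\rho. \tag{8}$$

**Lemma 7 (Response and covariance).** With $W=G\,\mathbb E|\nabla\chi(\psi(0))|$,
$$\Big|\Gamma(0)-\int_{\mathbb R^2}\rho\Big|\le C\kappa^3e^{-L/5}W.$$

*Proof.* Regard $A=\chi(\psi(0))$ and $B_z=f(\psi(z))$ as functions of $\xi$. Since $\partial_ie_k=2\pi k_ie_{-k}$, translation equivariance gives
$$\partial_{z_i}B_z=\sum_k2\pi k_i\langle\xi_k,\nabla_{\xi_{-k}}B_z\rangle .$$
Multiply by $A$, take expectations, and integrate by parts in $\xi_k$. The second derivatives of $B_z$ cancel between the terms $k$ and $-k$. Since $\mathbb EB_z$ is constant in $z$, we obtain
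$$\partial_i\Gamma(z)=\sum_k2\pi k_i\,\mathbb E\langle\nabla_{\xi_k}A,\nabla_{\xi_{-k}}B_z\rangle
=\mathbb E\big[\nabla f(\psi(z))^{\mathsf T}\big(T(\partial_ig)T^*\big)^\circ(z,0)\nabla\chi(\psi(0))\big].$$
The second equality uses (7) and the derivative of (6). By (4),
$$\nabla\Gamma(z)=-2\pi\sum_{p\in S\mathbb Z^2}(z+p)\rho(z+p). \tag{9}$$

Integrate (9) along rays from $0$ to radius $S/2$, and average over directions. In polar coordinates, the term $p=0$ contributes exactly $-\int_{|z|\le S/2}\rho$. All other terms have $|z+p|\ge S/2$. Since $|\rho(z)|\le4\kappa We^{-|z|/\sqrt L}$ and $S/\sqrt L=L$,
$$\Big|\Gamma(0)-\operatorname{avg}_{|z|=S/2}\Gamma(z)-\int_{\mathbb R^2}\rho\Big|\le C\kappa L^3e^{-L/2}W.$$

It remains to bound $\Gamma$ on the circle. By (1), (6) and (7),
$$\Gamma(z)=\int_0^1\mathbb E\big[\nabla f(\psi(z))^{\mathsf T}(TgT'^*)^\circ(z,0)\nabla\chi(\psi'(0))\big]\,d\tau,$$
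where primes refer to the $\tau$-correlated noise. For $|z|=S/2$, (5) bounds this by $C\kappa^3Le^{-L/4}W$. ∎

### B.3 Proof of Theorem 1

*Interpolation.* Keep the assumptions of App. B.2. Let $\chi_t=e^{-(1-t)f}$ and $a(t)=\mathbb E\chi_t(\psi(0))$. By (8),
$$a'(t)=a(t)\,\mathbb Ef(\psi(0))+\Gamma(0)-\int\rho .$$
Since $|\nabla\chi_t|\le G\chi_t$, Lemma 7 yields
$$\big|(\log a)'(t)-\mathbb Ef(\psi(0))\big|\le C\kappa^3G^2e^{-L/5}.$$
The envelope theorem and stationarity give $\partial_t\mathbb EU_t=\mathbb Ef(\psi(0))$. As $U_0=0$ and $a(1)=1$,
$$\big|\mathbb EU_1+\log\mathbb Ee^{-f(\eta(0))}\big|\le C\kappa^3G^2e^{-L/5}. \tag{10}$$
Gaussian mollifications of a Lipschitz function converge uniformly. So (10) holds for every nonnegative, convex, $\kappa$-smooth, $G$-Lipschitz $f$.

*Finitely many frequencies.* Assume in addition that $f(0)=0$, so $f$ is nondecreasing along rays. We have $\eta(0)\sim\mathcal N(0,\sigma^2I)$ with $1\le\sigma^2=g^\circ(0,0)\le1+Ce^{-L}$. Comparing densities and using monotonicity along rays,
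$$\sigma^{-d}e^{-\mathcal F}\le\mathbb Ee^{-f(\eta(0))}\le e^{-\mathcal F}.$$
Let $\Pi$ project onto the frequencies $\mathcal K$. Replacing $\eta+\phi_v$ by $\Pi(\eta+\phi_v)$ turns $U_1$ into $\mathcal E(y)$. Both minimizers satisfy $|v|\le G$. In the mean-square norm on $\mathbb T$,
$$\mathbb E\|(I-\Pi)\eta\|^2\le Cde^{-L},\qquad \|(I-\Pi)\phi_v\|\le e^{-L}|v|.$$
Thus $\mathbb E|U_1-\mathcal E(y)|\le CG(\sqrt d+G)e^{-L/2}$. With $G=e^{L/20}$, these bounds give
$$|\mathbb E\,\mathcal E(y)-\mathcal F|\le C\kappa^3d\,e^{-L/10}. \tag{11}$$

*Removing the Lipschitz condition.* For $f$ as in Sec. 2, let $\bar f(x)=\inf_{x'}\{f(x')+G|x-x'|\}$. Its convex conjugate is $f^*$ restricted to the ball of radius $G$. It is therefore convex, $\kappa$-smooth and $G$-Lipschitz, and (11) applies to it. It agrees with $f$ on $|x|\le G/\kappa$, so
$$0\le f(x)-\bar f(x)\le\kappa^3|x|^4/G^2.$$

Under the probability measure proportional to $e^{-\bar f}\gamma_d$, monotonicity along rays gives $\mathbb E|x|^4\le3d^2$. By Jensen's inequality, replacing $\bar f$ with $f$ raises $\mathcal F$ by at most $3\kappa^3d^2/G^2$.

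The minimizer of (3) for $\bar f$ satisfies $|u|\le|y|$, because its proximal map is nonexpansive and fixes $0$. By (6), $\sup_z|\phi_u(z)|\le\sigma S|y|$. The same replacement therefore raises $\mathbb E\,\mathcal E(y)$ by at most $C\kappa^3d^2L^8/G^2$. Together with (11), this proves the theorem. ∎

## Appendix C. Proofs for the Multilevel Estimator

### C.1 Proof of Proposition 2

*A positive averaging kernel.* For $r\in\mathbb Z$, let $c_r$ be proportional to $(q/4-|r|)_+$, with $\sum_rc_r^2=1$. Define
$$P(z)=\prod_{i=1}^2\Big|\sum_rc_re^{2\pi\mathrm i\,rz_i/S}\Big|^2 .$$
This kernel is even and nonnegative. It has average one and degree at most $q/2$ in each variable. The $j$-th Fourier coefficient of each factor lies in $[0,1]$ and equals
$$1-\tfrac12\sum_r(c_{r+j}-c_r)^2\ge1-Cj^2/q^2.$$
The fields $\phi_u$ have degree at most $L^2$. Convolution with $P$ therefore sends $\phi_u$ to $\phi_{Pu}$, where
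$$|Pu-u|\le\tau|u|,\qquad \tau=\min\{1,CL^4/q^2\}.$$

*Comparing the programs.* Let $\Phi(u)$ and $\Phi_q(u)$ be the averages of $f(\phi_u)$ over $\mathbb T$ and over the grid. Grid averaging is exact for degree less than $q$. Hence
$$\phi_{Pu}(z)=\operatorname{avg}_wP(z-w)\phi_u(w),\qquad \operatorname{avg}_wP(z-w)=1,$$
whether $w$ ranges over $\mathbb T$ or over the grid. Apply Jensen's inequality with $w$ ranging over one of these sets, then average $z$ over the other. This gives
$$\Phi(Pu)\le\Phi_q(u),\qquad \Phi_q(Pu)\le\Phi(u). \tag{12}$$

Let $u_*$ and $u_q$ be the two minimizers. Each satisfies $|u|\le|y|$ as above, and $|u-y|\le|y|$ by comparison with $u=0$. For either one,
$$\tfrac12|Pu-y|^2\le\tfrac12|u-y|^2+2\tau|y|^2.$$
With (12), this gives $|\mathcal E_q-\mathcal E|\le2\tau|y|^2$. The first claim follows.

*Variance.* The same inequalities show that $Pu_q$ is $4\tau|y|^2$-optimal for (3). Strong convexity gives $|Pu_q-u_*|^2\le8\tau|y|^2$, and so $|u_q-u_*|^2\le15\tau|y|^2$.

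Both values are Moreau envelopes, with $\nabla\mathcal E=y-u_*$ and $\nabla\mathcal E_q=y-u_q$. The Poincaré inequality now yields
$$\operatorname{Var}(\mathcal E_q-\mathcal E)\le15\tau S^{-2}\mathbb E|y|^2\le CdL^2/q^2,\qquad 
\operatorname{Var}\mathcal E_q\le S^{-2}\mathbb E|y|^2\le9d/L^2.\qquad∎$$

### C.2 Proof of Theorem 3

Choose $C_2$ large and then $C_0$ large, so that in particular $\ell_*+1\le L$. By Theorem 1 and Proposition 2, $\sum_\ell\mathbb EY_\ell$ is within $\varepsilon/4$ of $\mathcal F$. Optimization errors total at most $\varepsilon/8$.

Proposition 2 also gives $\operatorname{Var}Y_\ell\le CdL^2/q_\ell^2$, including at $\ell=0$. The sum of the exact averages therefore has variance at most $C\varepsilon^2/C_2\le\varepsilon^2/12$. By Chebyshev's inequality, it is within $\varepsilon/2$ of its mean with probability at least $2/3$. This proves correctness.

The $e_k$ with $k\in\mathcal K$ remain orthonormal on each grid, and $g(k)\le1$. Each objective is thus $1$-strongly convex and $(1+\kappa)$-smooth in $O(dL^4)$ variables, with minimizer of norm at most $|y|$. By (2) and Jensen's inequality, one solve takes $O(\min\{\sqrt\kappa L,dL^5\})$ objective evaluations in expectation. Multiply this by
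$$\sum_\ell N_\ell q_\ell^2\le CdL^4/\varepsilon^2+CdL^5/\varepsilon$$
to obtain the query bound. ∎

## Appendix D. Proofs of the Lower Bounds

We construct the hard family, separate its normalizing constants, and then bound the information in a query.

### D.1 The Hard Family

Let $b=\lceil C_1\log(d/\varepsilon)\rceil$ and assume $d\ge b^{10}$. The constants $c,C$ below do not depend on $C_1$. We choose $C_1$ last, so $b$ may be assumed large. Set
$$(s,M)=\begin{cases}\big(\lfloor\min\{\sqrt{\kappa/2}/b^2,\ d/b^{10}\}\rfloor,\ sb^2\big),&\kappa\ge2b^4,\\ (1,\ b^{-2}),&\kappa<2b^4,\end{cases}$$
and put $n=sb^6$, $J=\lfloor d/n\rfloor$ and $\mu=\min\{1,M/b\}$. In both cases,
$$1+Msb^2\le\kappa,\qquad J\ge b^4,\qquad \mu\ge b^{-3},\qquad \mu^2s\ge c\min\{\sqrt\kappa,d\}/b^{10}. \tag{13}$$

Let $\Psi$ be the standard normal upper tail. Let $\Lambda$ be the measure $s\gamma_n/\Psi(b)$ restricted to $\{|a|\le2\sqrt n\}$. The restriction removes mass at most $se^{b^2-n/2}$. For a finite set $\Xi$ in this ball, define
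$$h_0(x)=\max\Big\{b,\frac{b|x|}{1+2b^{-2}}\Big\},\qquad h(x)=\max\Big\{h_0(x),\max_{a\in\Xi}\langle a,x\rangle\Big\},$$
$$F(x)=M\min_{x'}\Big\{h(x')-b+\frac{nsb^2}2|x-x'|^2\Big\}.$$
Since $h$ is $2\sqrt n$-Lipschitz, the minimum is attained within distance $\varrho=2/(\sqrt n\,sb^2)$ of $x$. With $r=2\sqrt n\varrho=4/(sb^2)$,
$$M(h(x)-b-r)\le F(x)\le M(h(x)-b). \tag{14}$$
Moreover, $F$ is convex and $Mnsb^2$-smooth, $F\ge F(0)=0$, and $F$ is nondecreasing in $\Xi$.

Under the prior $\mathbb P_t$, draw $J$ independent Poisson processes of intensity $t\Lambda$, with associated functions $F_j$. For disjoint coordinate blocks $x_1,\dots,x_J\in\mathbb R^n$ of $x$, set
$$V(x)=\tfrac12|x|^2+\sum_{j=1}^JF_j(x_j/\sqrt n).$$
By (13), Assumption 1 always holds. Also $Z=(2\pi)^{d/2}\prod_jZ_j$, where $Z_j=\int e^{-F_j}d\nu$ and $\nu=\mathcal N(0,I_n/n)$.

The annulus $\mathcal A=\{x\in\mathbb R^n:\big||x|-1\big|\le b^{-2}\}$ satisfies $\nu(\mathcal A^c)\le2e^{-csb^2}$. For $x\in\mathcal A$, put
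$$D_x=\{a:\langle a,x\rangle>b-1/b\},\qquad D_x^+=\{a:\langle a,x\rangle>b+3/b\}.$$
Since $r\le1/b$, the value $F(x)$ depends only on $\Xi\cap D_x$. It is zero when that set is empty.

We have $\Psi(v)\asymp\Psi(b)$ for $|v-b|\le5/b$, so
$$cs\le\Lambda(D_x^+)\le\Lambda(D_x)\le Cs. \tag{15}$$
Call $x,x'\in\mathcal A$ *separated* if their angle is at least $60^\circ$. The sum of their unit directions then has norm at most $\sqrt3$, which gives
$$\Lambda(D_x\cap D_{x'})\le s\Psi(1.1b)/\Psi(b)\le se^{-b^2/10}\le e^{-10b}. \tag{16}$$

### D.2 Separation of the Normalizing Constants

Write $w=e^{-F}$, $\bar w_t=\mathbb E_tw$ and $z_t=\int_{\mathcal A}\bar w_t\,d\nu$.

**Lemma 8 (Concentration and separation).** For $t\in[1,2]$ and $0<\delta\le1/s$,
$$z_t\ge e^{-Cs},\qquad \mathbb P_t\big(|\log Z_j-\log z_t|>e^{-2b}\big)\le e^{-2b},\qquad z_{1+\delta}\le(1-c\mu\delta s)z_1 .$$

*Proof.* On $\mathcal A$, we have $\bar w_t(x)\ge e^{-2\Lambda(D_x)}$. This gives the first bound. It also shows that $\mathcal A^c$ contributes at most $e^{-3b}z_t$ to $Z_j$.

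*Concentration.* Fix $x,x'\in\mathcal A$. Let $\tilde w(x)\ge w(x)$ be computed after deleting the points in $D_{x'}$. This variable is independent of $\Xi\cap D_{x'}$. It equals $w(x)$ when $D_x\cap D_{x'}$ contains no point. Therefore
$$\mathbb E_t[w(x)w(x')]\le\mathbb E_t\tilde w(x)\;\bar w_t(x')\le e^{2\Lambda(D_x\cap D_{x'})}\,\bar w_t(x)\bar w_t(x').$$
The function $\bar w_t$ is radial. Two independent uniform directions fail to be separated with probability at most $e^{-n/8}$. By (15) and (16), the relative variance of $\int_{\mathcal A}w\,d\nu$ is thus at most
$$3e^{-10b}+e^{Cs-n/8}\le e^{-9b}.$$
Chebyshev's inequality proves the second bound.

*Separation.* For $x\in\mathcal A$, let $B$ be the event $h(x)\le b+1/b$. We claim that $\mathbb E_1[w(x)1_B]\ge c\bar w_1(x)$.

- If $\kappa<2b^4$, then $s=1$, and $\Xi\cap D_x$ is empty with probability at least $c$.
- Otherwise, (14) gives $w(x)\le e^{-sb/2}\le\bar w_1(x)/2$ outside $B$.

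Now add an independent process of intensity $\delta\Lambda$. With probability at least $c\delta s$, it has a point in $D_x^+$. On $B$, such a point raises $F(x)$ by at least $M/b$, by (14). Added points never lower $F$. Hence
$$\bar w_{1+\delta}(x)\le\big(1-c\delta s(1-e^{-M/b})\big)\bar w_1(x).$$
Integrating over $\mathcal A$ proves the last bound. ∎

### D.3 What a Local Query Reveals

**Lemma 9 (Exploration).** Any $Q$ adaptive local queries can be answered by adaptively inspecting the Poisson processes. Under $\mathbb P_1$, the expected inspected $\Lambda$-mass is at most $4Q$ per block. The Kullback–Leibler divergence of the inspection transcript under $\mathbb P_1$ from that under $\mathbb P_{1+\delta}$ is at most $2JQ\delta^2$.

*Proof.* Let $x$ be the rescaled query in one block. The function $F$ on the ball of radius $\varrho$ about $x$ is determined by $h$ on the ball of radius $2\varrho$. There, $h$ and each $\langle a,\cdot\rangle$ differ from their values at $x$ by at most $2r$. It therefore suffices to reveal all points with $\langle a,x\rangle\ge h(x)-4r$.

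These points lie in $\mathcal U=\{a:\langle a,x\rangle\ge h_0(x)-4r\}$, which is empty if $x=0$. Otherwise, each level $v\ge h_0(x)-4r$ satisfies $v\ge b/2$ and $v/|x|\ge b-3/b$. Let $\varphi$ be the standard normal density. At such a level, the density of $\langle a,x\rangle$ under $\Lambda$ is at most
$$\frac s{\Psi(b)}\cdot\frac1v\cdot\frac v{|x|}\varphi\Big(\frac v{|x|}\Big)\le Csb .$$
A slab in $\mathcal U$ spanning levels of width $4r$ therefore has mass at most $C/b<1$.

Cut $\mathcal U$, from the highest level downward, into slabs of mass one. The last slab may be lighter. Inspect them in order until one contains a point, old or new, and then inspect one more if any remains. By the preceding bound, this reveals every required point.

Each inspection examines a new region of some mass $\lambda\le1$, chosen from the past. Given the past, the process on that region is still Poisson. Under $\mathbb P_1$ it is nonempty with probability $1-e^{-\lambda}\ge\lambda/2$. At most two new regions per block and query are nonempty, which proves the bound $4Q$.

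Finally, a region of mass $\lambda$ contributes $\lambda(\delta-\log(1+\delta))\le\lambda\delta^2/2$ to the divergence. The chain rule completes the proof. ∎

### D.4 Proof of Theorem 4

Take $\delta=\varepsilon b/(\mu Js)$, which is at most $1/s$ by (13). Lemma 8 gives
$$J(\log z_1-\log z_{1+\delta})\ge c\varepsilon b\ge4\varepsilon .$$
Under either prior, $\sum_j\log Z_j$ is within $\varepsilon/2$ of $J\log z_t$ with probability at least $0.99$.

Stop an $\varepsilon$-estimator of cost $Q_0$ after $Q=\lfloor20Q_0\rfloor$ queries. Thresholding its output identifies the prior with probability at least $2/3-0.05-0.01>0.6$ in both cases. The two transcript laws are therefore at total variation distance at least $0.2$.

Pinsker's inequality and Lemma 9 give $2JQ\delta^2\ge0.08$. Using $Js\ge d/(2b^6)$ and (13),
$$Q_0\ge\frac{c\mu^2Js^2}{\varepsilon^2b^2}\ge\frac{c\,d\min\{\sqrt\kappa,d\}}{\varepsilon^2b^{18}}.\qquad∎$$

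### D.5 Proof of Theorem 5

Use the prior $\mathbb P_1$ with $\varepsilon=1/(2N)$. The hypothesis ensures $\kappa\ge2b^4$ and $s\ge b$. Consider the rescaled first blocks $x_1,\dots,x_N$ of $N$ points. Call them *admissible* if they lie in $\mathcal A$, are pairwise separated, and no $D_{x_l}^+$ contains a point of the first process.

By Lemma 8, $Z_1\ge e^{-Cs}$ with probability at least $0.99$. On this event, the first-block density relative to $\nu$ is at most $e^{Cs}$. By (14), it is at most $e^{Cs-2sb}$ wherever $D_x^+$ contains a point. Exact independent samples are thus inadmissible with probability at most
$$Ne^{Cs}\big(2e^{-csb^2}+e^{-2sb}\big)+N^2e^{2Cs-n/8}\le0.01 .$$
Consequently, a sampler of cost $Q_0$, stopped after $Q=\lfloor20Q_0\rfloor$ queries, has admissible output with probability at least $0.68$.

By (15) and (16), pairwise separated points of $\mathcal A$ satisfy $\Lambda(\bigcup_lD_{x_l}^+)\ge c_0Ns$ for a universal $c_0>0$. Suppose $40Q\le c_0Ns/2$. By Lemma 9 and Markov's inequality, the inspected mass exceeds $c_0Ns/2$ with probability at most $0.1$. Otherwise, given the transcript, the uninspected part of the union is empty with probability at most $e^{-c_0Ns/2}\le0.1$.

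The output would then be admissible with probability at most $0.2$, a contradiction. Hence $Q_0\ge cNs$, and (13) gives the claim. ∎
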